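# The Price of Optimism in Gridworlds: Tight Action Bounds for Agents That Repair Their World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of WorldCoder charges one diameter, $D$, for each of $K$ repairs to a world model. We determine how far this charge can be lowered in deterministic goal-reaching tasks when the agent adopts the consistent model with the shortest plan. Take a square room with at least $K$ cells, known walking moves and no real teleports, and let $K$ bound the eluder dimension of the model class. The worst case is then $\Theta(DK^{2/3})$ actions, while the best agent needs $\Theta(D\sqrt K)$. In an initially unknown $n\times n$ maze with four-neighbor movement and sensing, the agent moves like the planner D\*. We prove that its worst case there is $\Theta(n^2\log n)$, closing the gap that Mudgal, Tovey, Greenberg and Koenig left for grids in 2005.

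## 1 Introduction

Imagine looking for the exit of an unfamiliar building. You follow the best route you can picture, find a locked door, and picture another. Two locked doors in the same hallway should not cost you two trips across the building. How much does a wrong guess really cost?

WorldCoder [1] is an agent that makes such guesses in code. It synthesizes a world model that fits its experience ($\phi_1$) and admits a plan to the goal ($\phi_2$), and it repairs the model when a prediction fails. Its stated guarantee of $D(K+1)$ actions prices every repair at the diameter of the world.

That price is sometimes paid in full, because $\phi_2$ does not say which optimistic model to choose. The classical way to strengthen it is to choose the model promising the highest return [6], which here means the shortest plan. We call this *maximal optimism*. Table 1 summarizes what it achieves.

| Agent | Square room, known moves | Unknown $n\times n$ maze |
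|---|---|---|
| Arbitrary optimistic models | $\Theta(DK)$ | not studied |
| **Maximal optimism** | $\Theta(DK^{2/3})$ | $\Theta(n^2\log n)$ |
| Best possible | $\Theta(DK^{1/2})$ | $\Theta(n^2)$ |

*Table 1: Worst-case numbers of actions, under the assumptions of Theorems 2 and 3.*

There are three results.

1. When walking is known and real moves are local, we bound the cost of maximal optimism using covering numbers of the map. The bound is tight for rooms, and for every map once a long corridor is attached.
2. In such rooms, maximal optimism costs exactly one dimension. Its exponent in dimension $d$ equals the best agent's exponent in dimension $d+1$.
3. We construct mazes with $N$ cells that force $\Omega(N\log N)$ moves, from a blank initial map and under any tie-breaking. The best earlier lower bound we know for grids is $\Omega(N\log N/\log\log N)$ [2].

## 2 Methods

### 2.1 Problem statement and core definitions

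States and actions are finite. A *model* consists of a deterministic transition function and a nonempty set of goal state-action pairs. A goal pair ends the episode with reward 1, and all other rewards are 0. With discounting, optimal plans are therefore shortest plans. The true model belongs to a known class $\mathcal M$. Its diameter is $D\ge1$, so it has a plan of at most $D+1$ actions from every state.

The agent adopts a model that explains its data and has a plan from its current state. It follows a shortest plan in that model until a prediction fails, and then chooses again. We call this a *repair*. This is the loop of [1] without random exploration and with $\phi_2$ imposed at the current state.

**Definition 1.** An agent is **maximally optimistic** if it always adopts a consistent model of $\mathcal M$ with the shortest plan. Ties are broken arbitrarily.

**Definition 2.** The **eluder dimension** [7, 8] is the greatest length of a sequence of true transitions in which each one is contradicted by some model that explains all the earlier ones.

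Throughout, $K$ is an upper bound on this dimension, and hence on the number of repairs made by an agent that adopts models from $\mathcal M$. The logical dimensionality of [1] is an order-free analogue, akin to the star number, which can be much smaller [8]. Our lower bounds in terms of $K$ use at most $K$ models, so they hold for either notion.

**Definition 3.** A connected undirected graph $G$ on the states is a **floor plan** if:

- for each edge and each direction, some action makes that move in every model; and
- every true transition stays in place or follows an edge.

In this case $D$ is the diameter of $G$. Models may still disagree about the goal, and they may predict arbitrary effects for the other actions.

A model is **reversible** if, whenever some action takes $x$ to $y$, some action takes $y$ to $x$.

### 2.2 Understanding the cost of a repair

Let $C_G(\ell)$ be the least number of balls of radius $\ell$ that cover $G$, and put

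$$\Psi(G,K)=\min_{\ell\in\{0,1,2,\dots\}}\big[K(\ell+1)+\operatorname{diam}(G)\,C_G(\ell)\big].$$

Choosing $\ell=D$ gives order $D(K+1)$. Smaller radii can do much better.

**Theorem 1.**

(a) *If $G$ is a floor plan, a maximally optimistic agent takes at most $3\Psi(G,K)$ actions.*

(b) *Let $H$ be an isometric subgraph of a connected graph $G$, with diameter $\Delta\ge1$. Suppose some vertex is at distance at least $5\Delta$ from $H$. For every $K\ge3$, there are an action set and a class of at most $K$ reversible models with floor plan $G$ on which every maximally optimistic agent takes at least $\Psi(H,K)/100$ actions.*

(c) *If all models are reversible and there are $S$ states, a maximally optimistic agent takes at most $2D+1+2K+4\sqrt{SDK}$ actions. No floor plan is needed.*

Appendix A gives the proof. It also shows that (a) is tight up to a constant for any graph $H$ with a path of length $5\Delta$ attached, and that (c) is tight in the worst case whenever it improves on $DK$.

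The intuition is that an expensive repair raises the estimated distance to the goal throughout a neighborhood, and each neighborhood can absorb a total rise of only $D$. Conversely, a class can offer about $D/\ell$ false shortcuts of decreasing quality in every ball of radius $\ell$. The agent then tours the product of the map with an interval of length $D$.

## 3 Results in Gridworlds

**Rooms.** In a box, that extra interval shows up in the exponent.

**Theorem 2.** *Fix $d\ge1$. Let the floor plan be the $d$-dimensional grid of side $n$, and let $3\le K\le n^d$. With constants depending only on $d$, the worst-case number of actions is:*

(a) *$\Theta(DK)$ if the consistent model is chosen adversarially from $\mathcal M$;*

(b) *$\Theta(DK^{d/(d+1)})$ for every maximally optimistic agent;*

(c) *$\Theta(DK^{(d-1)/d})$ for the best agent, even if randomization is allowed.*

*The lower bounds use at most $K$ models and $2d+2$ actions.*

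Parts (a) and (c) are elementary benchmarks for part (b). The agent attaining (c) still satisfies $\phi_1\wedge\phi_2$, but it uses models outside $\mathcal M$ that place an invented reward nearby. This supports the suggestion in [1] that invented goals help exploration. Appendix B gives the proofs.

**Mazes.** Now each cell of an $n\times n$ grid is open or blocked. The goal cell is known and reachable. The agent moves between open cells in four directions, and its state consists of its position and the status of its four neighbors. The model class contains all mazes that agree with the initial view.

Here a maximally optimistic agent follows a shortest route on which unseen cells are presumed open. This is the movement rule of D\* and D\* Lite [4, 5]. Both $D$ and $K$ are $O(n^2)$, so charging a diameter per repair gives $O(n^4)$. Depth-first search takes at most $2n^2$ moves, and a winding corridor forces $\Omega(n^2)$ moves on any agent.

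**Theorem 3.** *For all large $n$, there is an $n\times n$ maze in which every maximally optimistic agent makes $\Omega(n^2\log n)$ moves. In every $n\times n$ maze, such an agent makes $O(n^2\log n)$ moves.*

The upper bound is due to [2], and the lower bound is our contribution. The maze uses blocks that send the agent onward and blocks that send it back. They are combined by a Fibonacci recursion, and each level of the recursion makes the agent retrace a constant fraction of the maze. Appendix C proves both bounds.

## 4 Related Work

**Optimism with function classes.** Wen and Van Roy [6] bound the number of suboptimal episodes of a maximally optimistic agent by an eluder dimension. Like [1], their analysis charges a full horizon per mistake. We study what mistakes cost when the agent continues from where it stands. Lattimore and Szepesvári [12] show that optimism can be suboptimal for informational reasons. Our separation comes from travel.

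**Navigation in unknown terrain.** Koenig, Tovey and Smirnov [3] and Mudgal et al. [2] analyze the travel of D\*. We borrow their method of charging moves to increases in the presumed distance. Theorem 1 applies it to general model classes, where different hypotheses need not combine into a single map. Bergé et al. [13] study a different question on grids: the best competitive ratio with a bounded number of blocked edges.

**Greedy tours.** The idea of recursively making a greedy walker pass a target and return later comes from the nearest-neighbor lower bounds of Hurkens and Woeginger [9] and Fritsch [10]. In our setting the walker ranks its options by imagined routes through unseen space, so the maze has to control those routes as well.

**Sweeps and invented rewards.** The agent in Theorem 2(c) combines the classical sweep for touring points in a box [11] with the fictitious rewards of R-max [14].

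## 5 Limitations and Open Directions

We count actions and assume exact synthesis and planning. The lower bounds for maximal optimism concern that selection rule, and they do not predict which programs an LLM will propose. A floor plan excludes real teleports and irreversible moves, such as pushing a Sokoban box into a corner. Theorem 3 is proved only for four-neighbor movement and sensing.

Our optimal agent for rooms uses models outside the class. We do not know whether its rate can always be attained by following optimal plans of models inside the class.

## A Analysis of maximal optimism (Theorem 1)

Let $s_t$ be the state after $t$ actions. Let $V_t(x)$ be the least plan length from $x$ among the models consistent with the first $t$ transitions. Then

$$1\le V_t(x)\le V_{t+1}(x)\le D+1.$$

**Observation.** At every time $t$, the agent's remaining plan has length $V_t(s_t)$.

This holds when a model is adopted. Suppose that after a correctly predicted step, some consistent model had a shorter plan. Prefixing that step would give it a shorter plan from the previous state too, which is impossible by induction.

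### A.1 Upper bounds

**Lemma α.** *Assume the hypothesis of (a) or (c). Suppose each failed prediction, made at time $t$, is assigned a center $c_t$ such that every model consistent at time $t$ can travel between $s_t$ and $c_t$, in either direction, within $\ell$ steps. If at most $C$ distinct centers are used, the number of actions satisfies*

$$T\le D+1+2K(\ell+1)+DC.$$

*Proof.* Consider the first $T-1$ actions, of which $N\le K$ are mispredicted. By the Observation, a correctly predicted action lowers $V_t(s_t)$ by one.

After a mispredicted action, every consistent model can return from $s_{t+1}$ to $s_t$ in at most one step. Hence

$$V_{t+1}(s_{t+1})-V_t(s_t)\le1+V_{t+1}(s_t)-V_t(s_t)\le1+2\ell+V_{t+1}(c_t)-V_t(c_t).$$

By monotonicity, the increments at any one center sum to at most $D$. Since $V_0(s_0)-V_{T-1}(s_{T-1})\le D$, summing over time gives

$$T-1-N\le D+N(2\ell+1)+DC.\qquad\square$$

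For (a), use the centers of a smallest cover by balls of radius $\ell$, and note that $D+1\le2D\,C_G(\ell)$.

For (c), consider the tree of edges by which states were first visited. Every consistent model can traverse its edges in both directions, and distances in it do not change as it grows. At a failed prediction, use an existing center within tree distance $\ell$ of $s_t$ if there is one. Otherwise make $s_t$ a center.

If there are at least two centers, their balls of radius $\lfloor\ell/2\rfloor$ in the final tree are disjoint, and each has at least $(\ell+1)/2$ vertices. Thus $C\le1+2S/(\ell+1)$. Taking $\ell+1=\lceil\sqrt{SD/K}\rceil$ proves (c). The case $K=0$ is immediate.

### A.2 Lower bound

Let $g$ be a vertex at distance at least $5\Delta$ from $H$. The actions are the moves of $G$, a *finish* action, and some *use* actions. In the true model, finish and use leave the state unchanged. In every model, the only goal pair is finish at $g$. The agent starts in $H$.

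**Scale.** First assume $K\le\Delta|H|$. Let $\lambda$ be the largest integer in $[1,\Delta]$ with

$$\lambda K\le\Delta\,C_H(\lambda-1).$$

Then $\Delta C_H(\lambda)\le(\lambda+1)K$, either by maximality or because $C_H(\Delta)=1$. Therefore $\Psi(H,K)\le4\lambda K$.

**Sites.** Extend a pair at distance $\Delta$ to a maximal set $X\subseteq H$ with pairwise distances at least $\lambda$. Every vertex of $H$ is within $\lambda-1$ of $X$, so $|X|\ge C_H(\lambda-1)$.

Call two points of $X$ *neighbors* if their distance is at most $2\lambda-1$. The resulting graph is connected because $H$ is. Choose a connected subset of $P=\min\{|X|,K-1\}\ge2$ points, called *sites*. Put

$$L=\min\{\lceil\Delta/\lambda\rceil,\lfloor(K-1)/P\rfloor\},\qquad Q=PL.$$

Then $Q\le K-1$ and

$$Q\ge\min\{|X|\Delta/\lambda,\,(K-1)/2\}\ge K/3.$$

**False models.** For each site $p$ and each $0\le j<L$, choose a use action and a vertex $x_{p,j}\in H$ within $\lambda/4$ of $p$. These state-action pairs must be distinct. For example, take $x_{p,j}=p$ and one action for each $j$.

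Choose a vertex $z_j$ at distance $3\lambda j<3\Delta$ from $g$. Model $(p,j)$ agrees with the truth, except that its chosen action swaps $x_{p,j}$ and $z_j$. With the truth, this gives at most $K$ models, all reversible.

From $x\in H$, model $(p,j)$ has a plan through its portal of length

$$\operatorname{dist}(x,x_{p,j})+3\lambda j+2\le4\Delta+1.\tag{1}$$

Any plan that walks from $H$ to $g$ has length at least $5\Delta+1$. So while a false model survives, the agent adopts one minimizing (1), walks to its portal and tries it. This refutes only that model and leaves the agent in $H$. All $Q$ portals are therefore tried.

**Order of the trials.** Suppose $q$ equals or neighbors $p$, and $i<j$. Then

$$\operatorname{dist}(x_{q,i},x_{p,j})\le2\lambda-1+\lambda/2<3\lambda.$$

By (1), model $(q,i)$ beats $(p,j)$ from every state of $H$, so it is tried first.

Three consecutive trials at one site would thus have to be $(p,j),(p,j+1),(p,j+2)$. But for a neighbor $q$, the trial $(q,j+1)$ falls between the first and the last of these. So at most two consecutive trials share a site.

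The agent therefore changes site at least $\max\{1,Q/2-1\}\ge Q/4$ times, walking at least $\lambda/2$ steps each time. The total is at least $\lambda K/24\ge\Psi(H,K)/96$.

If instead $K>\Delta|H|$, then $\Psi(H,K)<2K$. Use $K-1$ false models, each linking the start to $g$ by its own use action. The agent tries them all. This proves (b). $\square$

### A.3 Tightness

Let $G$ be $H$ with a path of length $5\Delta$ attached. A ball of radius $\ell$ meets a geodesic in at most $2\ell+1$ vertices, so $C_H(\ell)\ge(\Delta+1)/(2\ell+1)$. It follows that $C_G(\ell)\le6C_H(\ell)$. Since $D\le6\Delta$, we get $\Psi(G,K)\le36\Psi(H,K)$, and (b) matches (a).

For (c), let $H$ consist of two or more paths of length $\Delta/2$ sharing an endpoint. A ball of radius $\ell<\Delta/4$ meets the outer half of at most one path. Hence $C_H(\ell)=\Omega(|H|/(\ell+1))$ for these radii, and (b) gives $\Omega(\min\{DK,\,K+\sqrt{SDK}\})$.

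## B Analysis of rooms (Theorem 2)

Here $D=d(n-1)$. A single model with a distant goal forces $D$ actions, so in the lower bounds we may assume that $n$ and $K$ exceed constants depending on $d$.

**(a)** Every model has a plan of length at most $D+1$, which gives the upper bound.

For the lower bound, choose $\lfloor K/3\rfloor$ cells in each of two opposite slabs of thickness $\lceil n/3\rceil$. Each model rewards finish at one of these cells. Present the models from the two slabs alternately, with the true model last. Each repair forces a walk of at least $(n-1)/3$ steps.

**(b)** We have $C_G(\ell)=\Theta(\lceil n/(\ell+1)\rceil^d)$, so $\Psi(G,K)=\Theta(nK^{d/(d+1)})$. Theorem 1(a) gives the upper bound.

For the lower bound, apply Theorem 1(b) to a corner box $H$ of side $\lfloor n/6\rfloor$, with $g$ at the opposite corner. In that construction $\lambda=\Theta(nK^{-1/(d+1)})$ and $L=O(K^{1/(d+1)})$.

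Since $K\le n^d$, each site has $\Omega(\lambda^d)=\Omega(K^{1/(d+1)})$ cells of $H$ within distance $\lambda/4$. After reducing $L$ by at most a constant factor, we can put all portals on distinct cells. One use action then suffices.

**(c)** For the lower bound, choose $\Theta(K)$ cells, at most $K$ in number, with pairwise distances $\Omega(nK^{-1/d})$. Reward finish at one of them, chosen uniformly. Only trying a candidate gives information, so any agent tries at least half of them in expectation.

For the upper bound, let $m=\lceil K^{1/d}\rceil$. Cut the room into $m^d$ boxes of side at most $\lceil n/m\rceil$, ordered so that consecutive boxes share a face. Call a state-action pair *contested* if the consistent models disagree about its outcome.

Repeatedly target a contested pair in the first box that has one. Adopt the model that contains the known moves and the observed transitions, leaves the state unchanged otherwise, and rewards only the target. This model satisfies $\phi_1\wedge\phi_2$, and its plan really leads to the target. Trying the target either ends the episode or triggers a repair.

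By Definition 2 there are at most $K$ targets. The contested set only shrinks, so the targets advance through the boxes in order. Once nothing is contested, the true model is known and $D+1$ more actions suffice. The total is

$$O\big(D+(K+m^d)\,n/m\big)=O(DK^{(d-1)/d}).\qquad\square$$

## C Analysis of mazes (Theorem 3)

A *route* is a simple path from the agent to the goal that avoids all cells known to be blocked. The argument for the Observation shows that each move of the agent begins a shortest route.

### C.1 The construction

Put the goal at the bottom right corner, and let $y$ increase upward. The **price** of a path is its number of leftward and upward steps. The length of a route is the Manhattan distance to the goal plus twice its price. Shortest routes are therefore cheapest routes.

**Teeth.** A *tooth* of height $h$ is a corridor with corners, in local coordinates,

$$(0,0),\ (4,0),\ (4,2),\ (2,2),\ (2,h),\ (8,h),\ (8,0).$$

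It has a one-cell dead end at $(-1,0)$, called its *pocket*. It may also have a *spur*, the dead end $(4,3),\dots,(4,h-2)$. We call $(3,2)$ its *exit*. Teeth are concatenated by identifying $(8,0)$ with the next tooth's $(0,0)$.

```
y=h   # . # . . . . . . .
      # . # . # # # # # .
      # . # . # s # # # .      s  spur
      # . # . # s # # # .      e  exit
y=2   # . # . e . # # # .      p  pocket
      # . # # # . # # # .
y=0   p . . . . . # # # .
x=   -1 0 1 2 3 4 5 6 7 8
```

*Figure 1: A shortened tooth. The agent arrives down column 0. The next tooth's pocket is not drawn.*

Crossing a tooth has price $h+2$ from left to right, and $h+10$ from right to left.

**Blocks.** Let $A_1,A_2$ be teeth of heights 18 and 38 without spurs. Let $R_1,R_2$ be the same teeth with spurs. The letters stand for *advance* and *return*. For $k\ge3$, define the concatenations

$$A_k=A_{k-1}R_{k-2},\qquad R_k=A_{k-2}R_{k-1}.$$

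Let $F_1=1$, $F_2=2$ and $F_k=F_{k-1}+F_{k-2}$. Consecutive ratios of these numbers lie in $[3/2,2]$.

A block of index $k$ has at most $F_k$ teeth. Crossing it rightward has price exactly $20F_k$. Crossing it leftward has price in $(20F_k,28F_k]$. The last tooth of $R_k$ has a spur.

**Bands.** Let $r$ be largest with $8F_r\le n-2$. A *band* occupies columns $0,\dots,n-1$ and local rows $39,\dots,-2$. Its open cells are:

- column 0, from the *entrance* $(0,39)$ down to $(0,0)$;
- a copy of $A_r$ starting at $(0,0)$, with its first pocket omitted;
- the rest of row 0 to the right of that copy;
- the cell $(n-1,-1)$ and all of row $-2$.

Row 39 is the band's *ceiling*. Make the top row of the grid open, and start the agent at its right end. Stack $\lfloor(n-2)/42\rfloor$ bands beneath it, and leave the remaining rows open.

To reach an entrance, the agent must walk the whole row above it. On arrival it has therefore seen the entire ceiling, and nothing lower except $(0,38)$. From then on, no route from inside the band goes above the ceiling, since it would use the entrance twice.

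### C.2 The agent's trajectory

We follow the agent from the entrance to the right end of $A_r$.

An *opening* is an unvisited open cell of the band adjacent to a visited cell. The first unvisited cell of a route has been seen, so it is an opening. The visited cells of the band induce a tree, so the path to that opening is unique.

The price of an opening is the least price of a route whose first unvisited cell is that opening. If one opening is strictly cheapest, the agent walks to it, because it sees nothing new on the way.

**Lemma β.**

(i) *If a pocket is an opening, its price is one more than the price of the tree path from the agent to the left end of its tooth.*

(ii) *Suppose the agent has visited the corridor exactly as far as $(4,2)$ in a tooth with a spur, and column 4 of that tooth up to height $y\ge2$. Then the exit has price at least 2. If $y=h-2$, its price equals that of the true open path from the agent to the right end of the tooth.*

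*Proof.* (i) Entering the pocket is one leftward step. The column below it and the bottom row of the grid are unseen, so the route can continue at no further price.

(ii) Let $\Gamma$ be the simple closed grid curve that follows the corridor from the entrance to $(4,2)$, goes straight up to the ceiling, and returns along the ceiling.

The exit is inside $\Gamma$, since a rightward ray from it crosses $\Gamma$ once. The goal is outside. Pockets are outside, as is seen by going straight down. Earlier spurs are outside, as is seen by stepping right once and then going down. Thus the exit is the only open cell inside $\Gamma$ that is adjacent to a visited cell of $\Gamma$.

A route whose first unvisited cell is the exit must meet $\Gamma$ again. Let $w$ be the first cell at which it does so.

If $w$ were visited, the preceding cell would have been seen, so it would be open and hence be the exit. Then $w=(4,2)$, which the route has already used. Nor can $w$ be one of the ceiling's known walls. So $w=(4,y')$ with $y'>y$. The route takes at least one leftward step and one upward step.

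If $y=h-2$, the walls $(3,1)$, $(3,3)$ and $(4,h-1)$ have been seen. From $(4,2)$, the route must take two leftward steps and climb to height at least $h$, at a price of at least $h$. Following the corridor to $(8,0)$, then going straight down and along the bottom row, attains this price. $\square$

**Lemma γ.** *Let $B$ be a block of index $k$ in the recursive decomposition of $A_r$. Suppose the agent has just reached the left end of $B$ for the first time, and every opening except the next corridor cell is a pocket. Then the following happens after at least $3(k-2)F_k$ moves, during which no pocket outside $B$ is entered.*

- *If $B=A_k$, the agent reaches the right end of $B$ for the first time. It has visited all spurs of $B$, and all pockets of $B$ except the leftmost.*
- *If $B=R_k$, the agent is back at the left end of $B$. It has visited all spurs and pockets of $B$, and the corridor exactly as far as $(4,2)$ in the last tooth.*

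*Proof.* We use induction on $k$. No block $R_k$ begins the band, so each such block has its leftmost pocket.

*Single teeth.* The bound on the number of moves is vacuous for $k\le2$.

At $(x,0)$ with $x<4$, the next corridor cell has price 0, because the column below it is unseen. Every pocket has price at least 1, so the agent reaches $(4,0)$.

From there on, every pocket has price at least 5. At $(4,0)$ and $(4,1)$, the next cell has price 1: step up, go right to column 8, and go down. So the agent reaches $(4,2)$.

Suppose the tooth has no spur. Then the next corridor cell always has price at most 3, as these routes show.

- From $(4,2)$ or $(3,2)$, step left once, climb to row 4, go right to column 8, and go down.
- From $(2,y)$ with $y<h$, climb to row $\max\{4,y+1\}$, go right to column 8, and go down.
- From any later cell, follow the corridor to $(8,0)$ and keep going down.

Each route finishes along the bottom row and meets no known wall. The agent therefore reaches the right end without entering a pocket.

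Suppose the tooth has a spur. At $(4,y)$ with $2\le y<h-2$, the next spur cell has price 1, and the exit has price at least 2 by Lemma β. So the agent climbs the whole spur.

At the top, the exit has price $h\ge18$, the tooth's own pocket has price 5, and earlier pockets cost more. The agent enters its own pocket, sees the dead end, and steps back to $(0,0)$.

*Inductive step.* Write $B=A_iR_j$, and apply the induction hypothesis to $A_i$ and then to $R_j$. The agent now stands at their junction. The openings are the exit of the last tooth and the unvisited pockets at or before the left end of $B$.

By Lemma β:

- the exit has price exactly $20F_j$;
- every pocket has price greater than $20F_i$;
- the leftmost pocket of $B$, if present, is the unique cheapest pocket, and its price is at most $28F_i+1$.

If $B=A_k$, then $i=k-1$ and $j=k-2$, so the exit is strictly cheapest. As the agent advances, the next corridor cell has price at most $20F_j$, while every pocket still costs more than $20F_i$. The agent continues to the right end.

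If $B=R_k$, then $i=k-2$ and $j=k-1$, and

$$28F_{k-2}+1<30F_{k-2}\le20F_{k-1}.$$

The agent walks back to the leftmost pocket of $B$, enters it, and steps out.

In both cases this last walk crosses a block of index $k-2$, so it takes at least $20F_{k-2}\ge6F_k$ moves. The total is at least

$$3(k-3)F_{k-1}+3(k-4)F_{k-2}+6F_k\ge3(k-2)F_k.\qquad\square$$

While the agent descends from an entrance, there is only one opening. Lemma γ therefore applies to $A_r$ in every band. Since $F_r=\Theta(n)$ and $r=\Theta(\log n)$, the number of moves is at least

$$\lfloor(n-2)/42\rfloor\cdot3(r-2)F_r=\Omega(n^2\log n).$$

### C.3 The matching upper bound

For completeness we prove the bound of [2] in our setting.

Maintain a connected plane graph, initially the full grid. Whenever a blocked cell is seen, examine its edges one at a time and delete each that is not a bridge.

A simple path from the agent to the goal cannot use a bridge at a blocked cell, because a true open path connects them without it. So their distance in this graph equals the length of a shortest route. This distance starts below $2n$, and each move lowers it by one.

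Give each face a weight, initially its boundary length, and add weights when faces merge. The weight always bounds the boundary length, and the total weight is $W\le4n^2$.

A deletion merges two faces. It raises the distance by at most the smaller weight, because a path can detour around that face. Charge this increase to the units of weight in the lighter face. Each charge to a unit at least doubles the weight of its face, so a unit is charged at most $\log_2W$ times.

The agent therefore makes at most $2n+4n^2\log_2(4n^2)$ moves. $\square$
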